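\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\whp}{\textbf{whp}}

\begin{document}
\title{Backtrack-free search in Model RB/RD: the second-order threshold and, for $\alpha>1/k$, a Gaussian window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constraint satisfaction instance is backtrack-free if, under some ordering of its variables, no sequence of consistent choices reaches a dead-end. For Model RB/RD with arity $k$, domain size $n^\alpha$ and $rn\ln n$ constraints, Li, Liu and Xu located the threshold of this property to first order, at $r=r_{bf}$. We prove for both models that the transition occurs at $r_{bf}+(1+o(1))\sqrt{r_{bf}\ln\ln n/(k\ln n)}$, and that adaptive variable orderings change neither term. For $\alpha>1/k$ we determine the whole transition: it is Gaussian, with an explicit center and a window of order $\sqrt n(\ln n)^{3/4}(\ln\ln n)^{-1/4}$ constraints. For every $\alpha>0$ the same law holds along an explicit set of sizes $n$ of density one. Along this set, with high probability, backtrack-freeness is lost at the very constraint that creates a core of a specified degree in the constraint hypergraph.
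\end{abstract}

\section{Introduction}

Backtracking solves a constraint satisfaction problem (CSP) by assigning the variables one at a time and retreating when a variable has no consistent value. An instance is \emph{backtrack-free} if, for some ordering of the variables, no retreat is ever needed, whichever consistent values are chosen \cite{F82}. We ask which structure makes an instance backtrack-free, and when a random instance loses this structure. We work in Model RB and Model RD \cite{XL00}, which have $n$ variables, domain size $n^\alpha$, and $m=rn\ln n$ constraints of arity $k$ and tightness $p$.

Freuder \cite{F82} showed that an instance is backtrack-free if it is consistent enough relative to the width of its constraint graph. Li, Liu and Xu \cite{LLX08} gave a version for hypergraphs. These conditions are sufficient but not necessary. Here we prove a converse for random instances. There are an explicit integer $t=\Theta(\ln n)$ and an explicit density-one set of sizes $n$, called \emph{regular}, for which, with high probability, the backtrack-free orderings are exactly those of width less than $t$. Thus for regular $n$, if constraints are added one by one, backtrack-freeness ends exactly when the $t$-core appears.

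On random instances, Smith \cite{S01} used backtrack-freeness to bound a satisfiability threshold, and Dyer, Frieze and Molloy \cite{DFM03} found a threshold in the domain size for sparse binary CSPs. The closest work is \cite{LLX08}, which places the transition of Model RB/RD at $r_{bf}=-\alpha/(k\ln(1-p))$, that is, to within $o(n\ln n)$ constraints. The window of \emph{satisfiability} has been studied \cite{ZXZ08}, but we know of no sharper result on backtrack-freeness. Here we show, for all $k\ge2$, $\alpha>0$ and $0<p<1$, that the transition occurs at
\begin{equation}\label{eq:second}
r=r_{bf}+(1+o(1))\sqrt{\frac{r_{bf}\ln\ln n}{k\ln n}} .
\end{equation}
In particular, almost all instances with $r=r_{bf}$ are backtrack-free. If $\alpha>1/k$, which is the usual assumption on these models \cite{XL00}, or if $n$ is regular, we obtain the limit law (Theorem~\ref{thm:main})
\[
\Pr(\text{backtrack-free})=\Phi\Big(\frac{m^*-m}{\sigma}\Big)+o(1),\qquad
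\sigma=\frac{\sqrt{k-1}}{k}\cdot\frac{\sqrt n\;t^{3/4}}{(\ln t)^{1/4}},
\]
where $m^*$ is explicit and $\Phi$ is the standard normal distribution function. In the remaining case we locate the transition to within $n^{1-k\alpha/2+o(1)}$ constraints, without a limit law.

As in \cite{DFM03,LLX08}, our proofs separate local consistency from the study of cores. Two further points need attention. First, a bad assignment of the neighbors of a variable is a dead-end only if it extends to all earlier variables. This step is not addressed in \cite{LLX08}; we prove it by a look-ahead argument modeled on the greedy embedding of the regularity method. Second, for irregular $n$ a variable with exactly $t$ earlier constraints may or may not cause a dead-end, and we must show that these events are nearly independent.

For cores of fixed degree, the threshold is due to Pittel, Spencer and Wormald \cite{PSW96} for graphs and to Molloy \cite{M05} for hypergraphs, and its expansion for large degree in graphs is in \cite{PVW11}. Gaussian windows were found by Janson and Luczak \cite{JL08} for graphs and by Dembo and Montanari \cite{DM08} for $2$-cores of hypergraphs. Here we need a growing degree, random degree requirements as in \cite{BDGM11}, and stability under the deletion of a few arbitrary vertices. We obtain these with the balls-and-bins process of \cite{JL08}, written with the cut-off line of Kim \cite{K06}.

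Greedy algorithms often choose the next variable according to the values already assigned, a freedom that no fixed ordering describes. Theorem~\ref{thm:adaptive} shows that, for all parameters, the threshold is still (\ref{eq:second}) when this is allowed.

Section~\ref{sec:pre} contains definitions and tools. Section~\ref{sec:csp} proves the results on backtrack-freeness, using results on hypergraphs that are proved independently in Section~\ref{sec:graph}. Section~\ref{sec:disc} discusses consequences and what remains open.

\section{Preliminaries}\label{sec:pre}

Fix $k\ge2$, $\alpha>0$ and $0<p<1$; implied constants may depend on them. Put
\[
q=1-p,\qquad d=\lfloor n^\alpha\rfloor,\qquad R=d^{k-1},\qquad r_{cr}=\frac{\alpha}{\ln(1/q)},\qquad r_{bf}=\frac{r_{cr}}k .
\]
There are $n$ variables with domain $[d]$. A random constraint consists of a uniformly random set of $k$ variables and an independent \emph{table} of allowed tuples. In Model RD each of the $d^k$ tuples is allowed independently with probability $q$. In Model RB the table is a uniformly random set of $\lceil qd^k\rceil$ tuples. Let $\phi_m$ consist of the first $m$ members of a sequence of independent random constraints, and let $H_m$ be its constraint multi-hypergraph. Statements apply to both models unless one is named. We write \whp{} for ``with probability tending to $1$'', and assume that $n$ is large.

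A partial assignment is \emph{consistent} if it satisfies every constraint all of whose variables it assigns. An instance is \emph{backtrack-free under} an ordering $\pi$ if every consistent assignment of a proper initial segment extends consistently to the next variable. It is \emph{backtrack-free} if such a $\pi$ exists. The result that we sharpen is the following; the proof in \cite{LLX08} is written for Model RD, and we do not use it.

\begin{thm}[\cite{LLX08}]
For constant $r$ and $m=rn\ln n$, the probability that $\phi_m$ is backtrack-free tends to $1$ if $r<r_{bf}$ and to $0$ if $r>r_{bf}$.
\end{thm}

A \emph{star} at a variable $u$ is a set $S$ of constraints containing $u$. Let $N(S)$ be the set of their variables other than $u$, and write $N(u)$ when $S$ consists of all constraints containing $u$. For $C\in S$, each assignment of the other $k-1$ variables of $C$ indexes a \emph{row}, the set of values of $u$ that $C$ then allows. A \emph{selection} on $S$ chooses one of the $R$ rows of each $C\in S$. Its \emph{residual domain} is the intersection of the chosen rows, and it is \emph{fatal} if this is empty. Every assignment of $N(S)$ induces a selection.

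Under an ordering, the \emph{back star} of $u$ consists of the constraints whose last variable is $u$. The \emph{width} of the ordering is the largest size of a back star. If each vertex $v$ of a hypergraph $H$ has a \emph{quota} $t_v$, the \emph{core} is the largest set $U$ such that each $v\in U$ has degree at least $t_v$ in the induced hypergraph $H[U]$. When all quotas equal $s$, this is the $s$-core. An ordering of width less than $s$ exists if and only if the $s$-core is empty \cite{F82}. Let $\tau_s$ be the least $m$ for which $H_m$ has a nonempty $s$-core.

In Model RD a star of size $s$ has on average $\mu_s=R^s(1-q^s)^d$ fatal selections, and $\mu_s$ increases with $s$. Put
\[
\Lambda=\ln n\,\ln\ln n,\qquad t=\min\{s\ge1:\mu_s\ge e^{-\Lambda}\},\qquad \theta=1-e^{-\mu_t}.
\]
We call $n$ \emph{regular} if $\mu_t\ge e^{\Lambda}$. For $\vartheta\in[0,1]$, let $\core_\vartheta(H)$ be the core for independent quotas that equal $t$ with probability $\vartheta$ and $t+1$ otherwise. With $\Po(x)$ denoting a Poisson variable of mean $x$, define
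\begin{gather*}
\Psi_\vartheta(x)=\vartheta\Pr(\Po(x)\ge t-1)+(1-\vartheta)\Pr(\Po(x)\ge t),\\
m(\vartheta)=\frac nk\,\min_{x\ge t}\frac{x}{\Psi_\vartheta(x)^{k-1}},\qquad m^*=m(\theta),\qquad
\sigma=\frac{\sqrt{k-1}}{k}\cdot\frac{\sqrt n\;t^{3/4}}{(\ln t)^{1/4}} .
\end{gather*}
Since $\Psi_\vartheta(x)\ge1/3$ for $x\ge t$ and $|\Psi_\vartheta-\Psi_{\vartheta'}|\le|\vartheta-\vartheta'|$, we have
\begin{equation}\label{eq:lip}
|m(\vartheta)-m(\vartheta')|=O(nt\,|\vartheta-\vartheta'|).
\end{equation}

Besides the bounds of Chernoff, Hoeffding and Bernstein, we use three known inequalities.

\begin{lem}[Harris and Janson inequalities, in the form of \cite{RW15}]\label{lem:janson}
Let $A_i$ be finitely many decreasing events in a product space $\{0,1\}^L$. Put $\nu=\sum\Pr(A_i)$, and let $\Gamma$ be the sum of $\Pr(A_i\cap A_j)$ over ordered dependent pairs with $i\ne j$. The probability $P_0$ that no $A_i$ occurs satisfies
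\[
\prod_i(1-\Pr(A_i))\le P_0\le\min\big\{e^{-\nu+\Gamma/2},\ e^{-\nu^2/(2\nu+2\Gamma)}\big\}.
\]
\end{lem}

\begin{lem}[Marton \cite{Ma96}]\label{lem:marton}
For a product measure $P$ on $\{0,1\}^L$ and an event $\mathcal E$ with $P(\mathcal E)>0$, there is a coupling of $P$ and $P(\cdot\mid\mathcal E)$ with expected Hamming distance at most $\sqrt{(L/2)\ln(1/P(\mathcal E))}$.
\end{lem}

\begin{lem}[Negative association \cite{JP83}]\label{lem:na}
Let $A_1,\dots,A_s$ be independent, where $A_i$ is a uniformly random subset, of given size and density $q_i$, of a finite set containing $D$. Then $\Pr(D\cap A_1\cap\dots\cap A_s=\emptyset)\le(1-q_1\cdots q_s)^{|D|}$.
\end{lem}

The last inequality holds because the membership indicators are negatively associated, and the events $\{v\notin\bigcap A_i\}$ are decreasing and depend on disjoint sets of indicators.

\section{The critical window of backtrack-freeness}\label{sec:csp}

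In this section we first characterize the backtrack-free orderings, and then reduce their existence to the emptiness of a core.

Put $M=\lceil2r_{cr}n\ln n\rceil$. The expected number of solutions of $\phi_M$ is at most $d^n(q+d^{-k})^M=o(1)$. So \whp{} no $\phi_m$ with $m\ge M$ is satisfiable, and we may concentrate on $m\le M$. We begin with estimates on $t$ and on $H_M$.

\begin{lem}\label{lem:t}
We have $dq^t=\Theta(\ln^2n)$, $t=r_{cr}\ln n-O(\ln\ln n)$ and $\mu_{t+1}\ge e^{\Omega(\ln^2n)}$. The proportion of irregular integers in $[n_0,2n_0]$ is $O(\ln\ln n_0/\ln n_0)$.
\end{lem}
\begin{proof}
Let $c_0=(k-1)\alpha r_{cr}$. If $dq^s=\Theta(\ln^2n)$, then
\[
\ln\mu_s=s\ln R-dq^s+o(1)=(c_0+o(1))\ln^2n-dq^s .
\]
By monotonicity, $qc_0-o(1)\le dq^t/\ln^2n\le c_0+o(1)$. This gives the first two claims. The third follows from $\ln\mu_{t+1}\ge\ln\mu_t+p\,dq^t$.

On $[n_0,2n_0]$ the integer $t$ takes $O(1)$ values, and for each of them $t\ln R$ varies by $O(\ln n_0)$. So $|\ln\mu_t|\le\Lambda$ confines $dq^t$ to an interval of length $O(\ln n_0\ln\ln n_0)$. As $dq^t=\Theta(\ln^2n_0)$, it confines $n$ to an interval of length $O(n_0\ln\ln n_0/\ln n_0)$.
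\end{proof}

A \emph{short cycle} is a cycle with at most three constraints in the variable--constraint incidence graph of $H_M$. Let $Z$ be the set of variables on short cycles. A constraint $C\ni u$ is \emph{private} at $u$ if no other constraint of $\phi_M$ inside $N(u)\cup\{u\}$ contains a variable of $C\setminus\{u\}$.

\begin{lem}\label{lem:sparse}
With high probability $H_M$ has maximum degree at most some $\Delta=O(\ln n)$, $|Z|\le\ln^4n$, and the following hold.
\begin{itemize}
\item[(H1)] For each $u$, at most two constraints containing $u$ are not private at $u$, and at most one constraint lies inside $N(u)$. If $u\notin Z$, there are none of either kind.
\item[(H2)] If $S$ is a star at $u$ and $v\notin N(S)\cup\{u\}$, then at most two constraints contain $v$, avoid $u$ and meet $N(S)$.
\item[(H3)] Two variables lie together in at most two constraints.
\end{itemize}
\end{lem}
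\begin{proof}
The degree bound follows from the Chernoff bound, and $\E|Z|=O(\ln^3n)$. For $j\le6$, the expected number of sets of $j$ constraints covering fewer than $(k-1)j$ variables is $O(M^jn^{(k-1)j-1}n^{-kj})=o(1)$. So \whp{} no connected subgraph of the incidence graph with at most six constraints has two cycles. A violation of (H2) or (H3) would give such a subgraph, as would two short cycles through one variable.

Two constraints that share $u$ and another variable form a short cycle through $u$. Suppose that $C'$ lies inside $N(u)$ and meets $C\ni u$ in $x$. Then $C'$ has a variable $y\notin C$, which lies in some $C''\ni u$, and $u,C,x,C',y,C''$ is a short cycle. Thus each non-private constraint is adjacent to $u$ on the unique short cycle through $u$, and a constraint inside $N(u)$ is the third constraint of that cycle. This proves (H1).
\end{proof}

Up to and including Lemma~\ref{lem:compare} we fix such an $H_M$, so that only the tables are random. All estimates are uniform in $H_M$. An RB table is an RD table conditioned on an event of probability at least $d^{-k}$. Hence
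\begin{equation}\label{eq:transfer}
\Pr\nolimits_{RB}(\mathcal E)\le e^{O(\ln^2n)}\Pr\nolimits_{RD}(\mathcal E)\quad\text{if $\mathcal E$ depends on $O(\ln n)$ tables.}
\end{equation}
The next lemma shows that fatal selections appear as soon as their expected number is large.

\begin{lem}\label{lem:fatal}
In Model RD, let $S$ be a star of size $s\in[t-2,t+1]$. Let $D\subseteq[d]$ satisfy $|D|q^s=O(\ln^2n)$ and $\nu:=R^s(1-q^s)^{|D|}\ge e^{-\Lambda}$. Let $P_0$ be the probability that every residual domain on $S$ meets $D$. Then $P_0\le\exp(-\Omega(\min\{\nu,R/t^2\}))$. If $\nu\le\ln^4n$, then $P_0=e^{-\nu}+O(R^{-1}\ln^{10}n)$.
\end{lem}
\begin{proof}
For each selection, missing $D$ is a decreasing event of probability $(1-q^s)^{|D|}$. Selections with no common row give independent events. At most $s^iR^{2s-i}$ ordered pairs have exactly $i$ common rows, and both members of such a pair miss $D$ with probability
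\[
(1-2q^s+q^{2s-i})^{|D|}\le(1-q^s)^{2|D|}\exp\big(|D|q^{2s-i}+o(1)\big).
\]
The assumption on $\nu$ gives $|D|q^s\le s\ln R+\Lambda$. Therefore
\[
\Gamma\le(1+o(1))\nu^2\sum_{i=1}^{s-1}e^{f(i)},\qquad f(i)=i\ln(s/R)+(s\ln R+\Lambda)q^{s-i}.
\]
The function $f$ is convex, $f(1)=\ln(s/R)+o(1)$, and $f(s-1)=-(p+o(1))s\ln R$. So $\Gamma=O(\nu^2t^2/R)$, and both claims follow from Lemma~\ref{lem:janson}.
\end{proof}

\begin{lem}\label{lem:tables}
There are constants $K,K_0,B$ such that, with $t_0=t-K_0$ and $\ell_s=dq^s2^{-1-(s-t_0)_+}$, the stars of $\phi_M$ \whp{} have the following properties.
\begin{itemize}
\item[(T1)] No star of size less than $t$ has a fatal selection.
\item[(T2)] On a star of size $s\le t$, every residual domain has size within $K\sqrt{dq^s}\ln n$ of $dq^s$. For $s\le t_0$ this size is at least $\ell_s=dq^s/2$.
\item[(T3)] Let $S\subsetneq S'$ be stars at $v$ with $|S'|\le t+2$. Let $x\ne v$ occur in all constraints of $S'\setminus S$ and in none of $S$, and assign $N(S')\setminus\{x\}$. If the residual domain on $S$ has size at least $\ell_{|S|}$, then for all but at most $B$ values of $x$ the residual domain on $S'$ has size at least $\ell_{|S'|}$.
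\item[(T4)] Let $|S|=t+1$, or let $|S|=t$ and $n$ be regular. Every selection on at most two constraints of $S$ extends to a fatal selection on $S$.
\end{itemize}
\end{lem}
\begin{proof}
In both models (T1) fails with probability at most $n2^\Delta\mu_{t-1}\le n^{O(1)}e^{-\Lambda}$; for Model RB we use Lemma~\ref{lem:na}. Each other property has $e^{O(\ln^2n)}$ cases. By (\ref{eq:transfer}) it suffices to bound the failure probability of one case in Model RD by $e^{-A\ln^2n}$, for a sufficiently large constant $A$.

In (T2) the size is binomial with mean $dq^s=\Omega(\ln^2n)$, so the Chernoff bound suffices when $K$ is large. We then take $K_0$ large.

In (T3), if $|S'|\le t_0$ we use (T2). Otherwise put $j=|S'\setminus S|$, which is at most $2$ by (H3), and note that $\ell_{|S'|}\le q^j\ell_{|S|}/2$. Condition on the tables of $S$, and let $D$ be the residual domain on $S$. Different values of $x$ use different rows of the constraints in $S'\setminus S$. So they fail independently, each with probability at most $e^{-q^2|D|/8}$. More than $B$ fail with probability at most $(de^{-q^2\ell_{t+2}/8})^B$. As $\ell_{t+2}=\Omega(\ln^2n)$, a large constant $B$ suffices.

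In (T4), condition on the tables of the $j\le2$ given constraints. By (T2) we need only consider a residual domain $D$ of size $dq^j+O(\sqrt d\ln n)$. Apply Lemma~\ref{lem:fatal} to the other constraints. Here $\nu=(1+o(1))R^{-j}\mu_{|S|}\ge R$, so the failure probability is $\exp(-\Omega(R/t^2))$.
\end{proof}

We now show that the search can reach every consistent assignment of the neighbors of a variable.

\begin{lem}\label{lem:extend}
Assume (T1)--(T4) and let $m\le M$. Fix an ordering, a variable $u$, and a subset $S$ of its back star in $\phi_m$. Let $U$ be the set of variables before $u$, and suppose that their back stars have size at most $t$. Then every consistent assignment of $N(S)$ extends to a consistent assignment of $U$.
\end{lem}
\begin{proof}
We assign $U\setminus N(S)$ in the given order. A constraint inside $U$ but not inside $N(S)$ is \emph{owned} by its last variable outside $N(S)$. It is \emph{active} once all its variables other than the owner are assigned. A variable owns at most $t$ constraints disjoint from $N(S)$, and by (H2) at most two others.

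We maintain the following invariant: if an unassigned variable owns $s$ active constraints, their residual domain has size at least $\ell_s$. At the start $s\le2$, and (T2) applies. When the turn of $x$ comes, all constraints it owns are active, so at least $\ell_{t+2}=\Omega(\ln^2n)$ values satisfy them. Assigning $x$ activates constraints of at most $\Delta$ other owners. By (T3), at most $B\Delta=O(\ln n)$ values of $x$ break the invariant, so a suitable value exists. At the end every owned constraint is satisfied.
\end{proof}

Call a star \emph{blocking} if it has more than $t$ constraints, or exactly $t$ constraints and a fatal selection.

\begin{thm}\label{thm:condition}
With high probability the following hold for all $m\le M$ and all orderings $\pi$.
\begin{itemize}
\item[(i)] If no back star is blocking, then $\phi_m$ is backtrack-free under $\pi$.
\item[(ii)] The instance $\phi_m$ is not backtrack-free under $\pi$ if the width exceeds $t$, or if the width equals $t$ and $n$ is regular, or if some variable outside $Z$ has a blocking back star.
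\end{itemize}
\end{thm}
\begin{proof}
Part (i) follows from (T1). In the first case of (ii), let $u$ be the first variable whose back star has size more than $t$, and let $S$ consist of $t+1$ of its constraints. In the second case, let $S$ be a back star of size $t$, at $u$. In both cases let $S_0$ be the set of constraints of $S$ that are not private at $u$. By (H1), $|S_0|\le2$ and at most one constraint lies inside $N(S_0)$. Its table is nonempty by (T1), so $N(S_0)$ has a consistent assignment. By (T4), the induced selection extends to a fatal selection on $S$. The rows of the private constraints are indexed by disjoint sets of new variables, which occur in no constraint inside $N(S)$. So this fatal selection is induced by a consistent assignment of $N(S)$.

In the third case we may assume that the width is $t$. Let $S$ be the blocking back star, at $u\notin Z$. All its constraints are private, so again a fatal selection is induced by a consistent assignment of $N(S)$.

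In each case Lemma~\ref{lem:extend} extends the assignment to all variables before $u$, and no value is left for $u$.
\end{proof}

For regular $n$ this reduces the problem to the $t$-core. For irregular $n$ we must control which stars of size $t$ are blocking. These events are dependent, since stars at neighboring variables share tables. Put $\epsilon=d^{-k/2}\ln^{11}n$. Call an event on the tables of a star at $u$ \emph{symmetric} if it is unchanged when the values of $u$ are permuted in any one table.

\begin{lem}\label{lem:symmetric}
In Model RD, let $S$ be a star of size $t$, and let $\mathcal E$ be a symmetric event with $\Pr(\mathcal E)\ge e^{-2\ln^3n}$. Then $|\Pr(S\text{ is blocking}\mid\mathcal E)-\theta|\le\epsilon/2$.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:fatal} with $D=[d]$. If $\mu_t>\ln^4n$, both $\theta$ and the conditional probability are $1-e^{-\Omega(\ln^4n)}$. So assume $\mu_t\le\ln^4n$. As $R\ge d^{k/2}$, the unconditional probability is $\theta+o(\epsilon)$.

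By Lemma~\ref{lem:marton}, we can couple unconditioned tables $T$ with conditioned tables $T'$ so that on average they differ in $O(d^{k/2}\ln^2n)$ entries. Except with probability $e^{-\Omega(\ln^4n)}$, all rows of both have size within $\sqrt d\ln^2n$ of $qd$. Fix such a pair. For each $i\le t$, apply an independent uniform permutation $\rho_i$ to the values of $u$ in the $i$th table of both $T$ and $T'$. By symmetry this operation preserves both marginal laws.

Suppose that a selection now has rows $A_1,\dots,A_t$ in $T$ with empty intersection, and rows $A_1',\dots,A_t'$ in $T'$ with a common value $v$. Then $v\in A_i'\setminus A_i$ for some $i$, so $v$ comes from an entry at which the tables differ. Fix such an entry and one of the $R^{t-1}$ choices of the other rows. Condition on $\rho_i$, which determines $v$ and $A_i$. The probability that $v\in A_l'$ for all $l\ne i$ is $(1+o(1))q^{t-1}$. Given also the points $\rho_l^{-1}(v)$, the sets $A_l\setminus\{v\}$ with $l\ne i$ are independent uniform subsets of $[d]\setminus\{v\}$, of density $q+O(d^{-1/2}\ln^2n)$. By Lemma~\ref{lem:na}, their intersection misses $A_i$ with probability at most
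\[
\exp\big(-dq^t(1-O(td^{-1/2}\ln^2n))\big)=(1+o(1))(1-q^t)^d .
\]
So each differing entry contributes probability $O(\mu_tq^t/R)=O(d^{-k}\ln^6n)$. The same holds with $T$ and $T'$ exchanged. Hence the probability that exactly one of them makes $S$ blocking is $O(d^{-k/2}\ln^8n)=o(\epsilon)$.
\end{proof}

For a subhypergraph $G$ of $H_M$, call a nonempty vertex set $U$ \emph{closed} if the star of every $u\in U$ in $G[U]$ is blocking. Put $\theta^-=\max(\theta-\epsilon,0)$ and $\theta^+=\min(\theta+\epsilon,1)$.

\begin{lem}\label{lem:compare}
Uniformly over fixed $G\subseteq H_M$,
\[
\Pr(\core_{\theta^-}(G)\ne\emptyset)-o(1)\le\Pr(G\text{ has a closed set})\le\Pr(\core_{\theta^+}(G)\ne\emptyset)+o(1).
\]
\end{lem}
\begin{proof}
Run the following procedure. If some vertex has degree less than $t$, delete the first such vertex with its hyperedges. Otherwise take the first untested vertex of degree $t$, \emph{test} whether its current star is blocking, and delete the vertex if it is not. Stop when neither step applies. A star containing a blocking star is blocking, so no vertex of a closed set is deleted. A surviving vertex of degree $t$ still has the star that was tested. So the final set $U$ is nonempty if and only if $G$ has a closed set.

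We claim that \whp{} every test, given the earlier answers, is positive with probability in $[\theta^-,\theta^+]$. A \emph{pattern} for a star $S$ of size $t$ prescribes, for some of the variables $x\in N(S)$, a star at $x$ and the answer to its test. There are at most $n2^\Delta(2^{\Delta+1}+1)^{kt}=e^{O(\ln^2n)}$ pairs of a star and a pattern. Let $\mathcal B$ be the event that, for some pair, the pattern occurs although its probability given the tables outside $S$ is less than $e^{-\ln^3n}$. Then $\Pr(\mathcal B)\le e^{O(\ln^2n)-\ln^3n}$. There are at most $n$ tests. By Markov's inequality, \whp{} every history $\mathcal H$ of answers met by the procedure satisfies $\Pr(\mathcal B\mid\mathcal H)\le e^{-\ln^2n}$.

Fix such a history. It determines the star $S$ to be tested next, at a vertex $u$ not tested before. The earlier tests in $N(S)$ form a pattern, and the other earlier tests involve no table of $S$. Given $\mathcal H$ and the tables outside $S$, the tables of $S$ therefore have their original law conditioned on this pattern. The pattern is symmetric, because permuting the values of $u$ in a table only permutes its rows as seen from any other variable. Except with conditional probability $e^{-\ln^2n}$, the outside tables give the pattern probability at least $e^{-\ln^3n}$. Model RB adds the conditioning on the table sizes, which is symmetric and costs a factor $e^{-O(\ln^2n)}$. Lemma~\ref{lem:symmetric} now proves the claim.

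Each vertex is tested at most once. So we can generate the answers from independent uniform variables $\omega_v\in[0,1]$, declaring the test at $v$ positive when $\omega_v$ is at most its conditional probability. For the parameters $\theta^\pm$, give $v$ quota $t$ when $\omega_v\le\theta^\pm$. On the event of the claim, no vertex of $\core_{\theta^-}(G)$ can be the first of this core to be deleted, and every vertex of $U$ meets its $\theta^+$-quota in $G[U]$. Thus $\core_{\theta^-}(G)\subseteq U\subseteq\core_{\theta^+}(G)$.
\end{proof}

We can now prove the main theorem. A hypothesis that $n$ is regular means that $n\to\infty$ through regular values.

\begin{thm}\label{thm:main}
Fix $k\ge2$, $\alpha>0$ and $0<p<1$. In Model RB and in Model RD the following hold.
\begin{itemize}
\item[(a)] With high probability, $\phi_m$ is backtrack-free for all $m<\tau_t$ and for no $m\ge\tau_{t+1}$. If $n$ is regular, then \whp, for all $m$, the instance $\phi_m$ is backtrack-free under exactly the orderings of width less than $t$; hence it is backtrack-free if and only if $m<\tau_t$.
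\item[(b)] If $\alpha>1/k$, or if $n$ is regular, then
\[
\sup_m\Big|\Pr(\phi_m\text{ is backtrack-free})-\Phi\Big(\frac{m^*-m}{\sigma}\Big)\Big|\to0 .
\]
\item[(c)] In all cases, put $w=(n^{1/2}+n^{1-k\alpha/2})\ln^{13}n$. The probability that $\phi_m$ is backtrack-free tends to $1$ for $m\le m^*-w$ and to $0$ for $m\ge m^*+w$. Moreover,
\[
m^*=\frac nk\Big(t+(1+o(1))\sqrt{t\ln t}\Big)=\Big(r_{bf}+(1+o(1))\sqrt{\frac{r_{bf}\ln\ln n}{k\ln n}}\Big)n\ln n .
\]
\end{itemize}
\end{thm}
\begin{proof}
For $m\ge M$ the instances are \whp{} all unsatisfiable, and every ordering has width at least $m/n>t$. For $m\le M$, part (a) is Theorem~\ref{thm:condition}. The expansion of $m^*$ follows from Lemmas~\ref{lem:analytic} and~\ref{lem:t}. For regular $n$ we have $m^*=m(1)+o(1)$ by (\ref{eq:lip}), so (b) follows from (a) and Theorem~\ref{thm:core} with $\vartheta=1$.

Now let $n$ be arbitrary, let $m\le M$, and assume the conclusions of Theorem~\ref{thm:condition}. If $H_m$ has no closed set, we can repeatedly remove a variable whose current star is not blocking. In the reverse order no back star is blocking, so $\phi_m$ is backtrack-free. If $H_m-Z$ has a closed set, then in any ordering the last variable of this set has a blocking back star, so $\phi_m$ is not backtrack-free. Apply Lemma~\ref{lem:compare} to $H_m$ and to $H_m-Z$, average over $H_M$, and use both parts of Theorem~\ref{thm:core}. Uniformly in $m$, we get
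\[
\Phi\Big(\frac{m-m(\theta^-)}\sigma\Big)-o(1)\le\Pr(\phi_m\text{ is not backtrack-free})\le\Phi\Big(\frac{m-m(\theta^+)}\sigma\Big)+o(1).
\]
By (\ref{eq:lip}), $m(\theta^\pm)=m^*+O(n^{1-k\alpha/2}\ln^{12}n)$. This gives (c). If $\alpha>1/k$, the error is $o(\sigma)$, which gives (b).
\end{proof}

Call an instance \emph{adaptively backtrack-free} if some rule, which may use the whole instance and the values assigned so far, chooses the next variable so that no sequence of consistent choices reaches a dead-end. A backtrack-free instance has this property, so the next theorem shows that its threshold is also (\ref{eq:second}).

\begin{thm}\label{thm:adaptive}
Fix $\delta>0$. If $km/n\ge t+(1+\delta)\sqrt{t\ln t}$, then \whp{} $\phi_m$ is not adaptively backtrack-free.
\end{thm}
\begin{proof}
We may assume $m\le M$. By Markov's inequality, \whp{} $\phi_m$ has at most $d^nq^me^n$ solutions. Assume this and (T2), and suppose that a rule exists. The leaves of its search tree are distinct solutions. As in Knuth's estimator \cite{K75}, descend the tree by uniformly random choices. A leaf is reached with probability $\prod_i1/b_i$, where $b_i\ge1$ is the number of consistent values at step $i$. These probabilities sum to $1$, so some leaf has $\prod_ib_i\le d^nq^me^n$.

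The path to this leaf orders the variables. Let $s_i$ be the sizes of the back stars, so that $\sum s_i=m$. If $s_i\le t_0$, then $\ln b_i\ge\ln(dq^{s_i})-\ln2$ by (T2). If $s_i>t_0$, then Lemma~\ref{lem:t} gives
\[
\ln b_i\ge0\ge\ln(dq^{s_i})+(s_i-t)_+\ln(1/q)-O(\ln t).
\]
Summing over $i$, we obtain
\[
\sum_i(s_i-t)_+=O\big(n+|\{i:s_i>t_0\}|\ln t\big).
\]
By Lemma~\ref{lem:excess}, \whp{} no ordering satisfies this.
\end{proof}

\section{Cores and width of random hypergraphs}\label{sec:graph}

In this section $t=t(n)$ is any integer sequence with $t\to\infty$ and $t=O(\ln n)$, and $\vartheta=\vartheta(n)\in[0,1]$ is arbitrary. The quantities $m(\vartheta)$ and $\sigma$ are defined from $t$ as before. Our main aim is the following theorem.

\begin{thm}\label{thm:core}
Uniformly in $m$, each of the following events has probability $\Phi((m-m(\vartheta))/\sigma)+o(1)$:
\begin{itemize}
\item[(i)] $\core_\vartheta(H_m)\ne\emptyset$;
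\item[(ii)] $\core_\vartheta(H_m-X)\ne\emptyset$ for every vertex set $X$ with $|X|\le\ln^4n$, with the same quotas for all $X$.
\end{itemize}
\end{thm}

Write $a=1/(k-1)$, $\Psi=\Psi_\vartheta$, $\lambda_*=km(\vartheta)/n$, and
\[
F(x)=x\Psi(x),\qquad Q(x)=(x/\lambda_*)^a-\Psi(x).
\]
For a random quota $t_v$ and an independent $P\sim\Po(x)$ we have $\E[P\mathbf 1\{P\ge t_v\}]=F(x)$. On $[0,2t]$ both $F'$ and $F''$ are $O(t)$.

\begin{lem}\label{lem:analytic}
The minimum defining $m(\vartheta)$ is attained at a unique point $x_*$, and
\[
x_*-t\sim\sqrt{t\ln t},\qquad\lambda_*-x_*\sim\sqrt{t/\ln t}.
\]
For $|x-x_*|\le1$ and $j=t+O(1)$ we have $F'(x)=O(1)$, $\Pr(\Po(x)=j)\sim a/t$ and $\Pr(\Po(x)<j)\sim a/\sqrt{t\ln t}$. Finally, $Q(x_*)=0$, and $Q(x)=\Omega(t^{-2}\min\{1,(x-x_*)^2\})$ for $x\ge t/300$.
\end{lem}
\begin{proof}
Put $f_j(x)=\Pr(\Po(x)=j)$ and $\kappa(x)=x\Psi'(x)/\Psi(x)$. The function
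\[
x\Psi'(x)=\vartheta(t-1)f_{t-1}(x)+(1-\vartheta)tf_t(x)
\]
is nonincreasing for $x\ge t$, so $\kappa'\le-\kappa^2/x$ there. Let $x=t+y\sqrt t$ with $0\le y\le2\sqrt{\ln t}$, and let $j=t+O(1)$. Stirling's formula and Cram\'er's moderate deviation estimate give $f_j(x)\sim\Phi'(y)/\sqrt t$ and $\Pr(\Po(x)<j)\sim1-\Phi(y)$. Hence $\kappa(x)\sim\sqrt t\,\Phi'(y)/\Phi(y)$. So $\kappa=a$ at exactly one point $x_*=t+y_*\sqrt t\ge t$, where $\Phi'(y_*)\sim a/\sqrt t$ and $y_*\sim\sqrt{\ln t}$. This point is the minimizer, because
\begin{equation}\label{eq:deriv}
\frac{\mathrm d}{\mathrm dx}\ln\frac{x^a}{\Psi(x)}=\frac{a-\kappa(x)}x .
\end{equation}
Changing $x_*$ by at most $1$ changes $\Phi'(y)$ by a factor $1+o(1)$, and $1-\Phi(y)\sim\Phi'(y)/y$. This gives the estimates near $x_*$, and then the estimate on $\lambda_*=x_*\Psi(x_*)^{-(k-1)}$.

For $|x-x_*|\le1$ we have $\kappa'(x)\le-\Omega(1/t)$. Integrating (\ref{eq:deriv}) and using $\Psi\ge1/3$ gives the bound on $Q$ for $x\ge t$. For $t/300\le x\le t$ we have $(x/\lambda_*)^a\ge x/\lambda_*$, whereas $\Psi(x)=o(1)$ if $x\le0.9t$ and $\Psi(x)\le1/2+o(1)$ otherwise. So $Q=\Omega(1)$ there.
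\end{proof}

Let $\hat H_m$ consist of $m$ independent uniform $k$-tuples of vertices, with repeated vertices allowed and counted in the degrees. Equivalently, throw $N=km$ balls independently into the $n$ vertices, and split the balls uniformly into groups of $k$. Until the end of the proof of Theorem~\ref{thm:core}, let
\[
m=m(\vartheta)+(z+o(1))\sigma\quad(z\text{ fixed}),\qquad\lambda=N/n\sim t,\qquad\bar\sigma=ak\sigma .
\]

We reveal the groups while peeling. Give the balls independent uniform labels in $[0,1]$. A ball is \emph{live} until it is removed, and a vertex $v$ is \emph{light} if it has fewer than $t_v$ live balls. In a \emph{round} we pick the live ball of least index in a light vertex. We remove it together with the $k-1$ other live balls of largest label, and these $k$ balls form a group. When no light vertex has a live ball, we stop and group the remaining balls uniformly. These last groups are the hyperedges of the core.

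Let $Y_0=1$, and let $Y_j$ be the least of the $k-1$ largest labels used in round $j$. Given the positions of the balls, the quotas, the removals so far and $Y_1,\dots,Y_j$, the live labels are independent and uniform on $[0,Y_j)$. So the grouping is uniform, and
\begin{equation}\label{eq:Y}
-\ln Y_j=\sum_{i=0}^{j-1}\sum_{l=1}^{k-1}\frac{E_{i,l}}{N-ki-l}
\end{equation}
with independent standard exponential variables $E_{i,l}$. After the process stops we continue (\ref{eq:Y}) with fresh exponentials.

Let $D_v(y)$ count all balls at $v$ with label below $y$, and put
\[
h(y)=\sum_vD_v(y)\mathbf 1\{D_v(y)\ge t_v\},\qquad L_j=N-kj-h(Y_j).
\]
Until a ball is first picked from $v$, this vertex has exactly $D_v(Y_j)$ live balls, and a ball is picked only after this number falls below $t_v$. Hence, if round $j$ is completed, $L_j$ is the number of live balls in light vertices after it.

For $j\le J=\lfloor199m/200\rfloor$ define
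\[
y_j=(1-j/m)^{(k-1)/k},\qquad x_j=\lambda y_j,\qquad g_j=N-kj-nF(x_j),\qquad\xi_j=L_j-g_j .
\]
Then $x_j\ge\lambda/200$ and $x_j-x_{j+1}=\Theta(1/n)$. Let $j_*$ minimize $|x_j-x_*|$, let $I$ be the set of integers within $n^{0.9}$ of $j_*$, and put $j_1=\min I$. Since $\lambda-x_*\to\infty$ and $x_J<t/2$, we have $I\subseteq[1,J]$. Using $N-kj=nx_j(x_j/\lambda)^a$, we get
\[
g_j=nx_jQ(x_j)+nx_j^{1+a}(\lambda^{-a}-\lambda_*^{-a})=nx_jQ(x_j)-(z+o(1))\bar\sigma\,(x_j/\lambda_*)^{1+a}.
\]
Lemma~\ref{lem:analytic} therefore gives, for $j\le J$,
\begin{equation}\label{eq:g}
g_j\ge n^{0.7}\ \ (j\notin I),\qquad g_j\ge-(z+o(1))\bar\sigma\ \ (j\in I),\qquad g_{j_*}=-(z+o(1))\bar\sigma .
\end{equation}

\begin{lem}\label{lem:modulus}
For some constant $c>0$, with probability at least $1-e^{-n^c}$ we have $|\xi_j|\le n^{0.52}$ for all $j\le J$, and $|\xi_j-\xi_{j_1}|\le n^{0.47}$ for all $j\in I$. This holds for any joint law of $h$ and $(Y_j)$ with the above marginals.
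\end{lem}
\begin{proof}
Put $\zeta(y)=h(y)-nF(\lambda y)$. First let the number of balls be $\Po(N)$; conditioning it to equal $N$ multiplies probabilities by $O(\sqrt N)$ at most. For $y>y'$, the difference $h(y)-h(y')$ is a sum of $n$ independent nonnegative terms, each at most $t+1$ times a $\Po(\lambda(y-y'))$ variable. So
\[
\ln\E e^{\beta(\zeta(y)-\zeta(y'))}=O\big(\beta^2t^4n(y-y')\big)\qquad\text{for }|\beta|\le\frac1{(t+1)\lambda}.
\]
Take $|\beta|=n^{-0.001}/(1+\sqrt{n(y-y')})$, and use a union bound over a grid of mesh $1/n$. Since $h$ is monotone, with probability $1-e^{-n^{\Omega(1)}}$ we get
\[
|\zeta(y)-\zeta(y')|=O\big(n^{0.01}(1+\sqrt{n|y-y'|})\big)\quad\text{for all }y,y'\in[0,1].
\]
Next put $\eta_j=\ln(Y_j/y_j)$. By (\ref{eq:Y}), $\eta_j-\eta_i$ has mean $O(|j-i|/N^2)$, and its random part is a sum of $(k-1)|j-i|$ independent exponentials with weights $O(1/N)$. By Bernstein's inequality, with probability $1-e^{-n^{\Omega(1)}}$ we have $|\eta_j-\eta_i|\le n^{0.01}\sqrt{|j-i|}/N$ for all $i,j\le J$. In particular $|\eta_j|\le n^{-0.49}$. Taylor's formula now gives
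\[
\xi_j=-\zeta(Y_j)-nx_jF'(x_j)\eta_j+O(n^{0.03}).
\]
As $\zeta(0)=0$, the first claim follows. For $i,j\in I$, both $|Y_i-Y_j|$ and $|x_i-x_j|$ are $O(n^{-0.1})$, and $|\eta_i-\eta_j|=O(n^{-0.54})$. So $|\xi_i-\xi_j|\le n^{0.46+o(1)}$.
\end{proof}

Thus the outcome depends on the single variable $\xi_{j_1}$. Because $t\to\infty$, its fluctuation comes almost entirely from the number of light vertices. Below, $O_p$ and $o_p$ denote bounds in probability.

\begin{lem}\label{lem:clt}
The variable $\xi_{j_1}/\bar\sigma$ converges in law to a standard normal variable.
\end{lem}
\begin{proof}
Put $x=x_{j_1}=x_*+o(1)$. Listed by increasing label, the balls lie in independent uniform vertices. Extend this list to an infinite one, and let $h_b$ be the analogue of $h(y)$ for its first $b$ balls. Then $h_b$ is nondecreasing in $b$, and $h(Y_{j_1})=h_b$ when $b$ is the number of labels below $Y_{j_1}$. The empirical distribution function of the labels is uniformly within $O_p(N^{-1/2})$ of the identity, and $\eta_{j_1}=O_p(N^{-1/2})$ by Chebyshev's inequality. So this $b$ equals $nx+O_p(\sqrt N)$.

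Let $\Pi$ be an independent Poisson process of rate $n$, and put $\delta=t^{0.6}/\sqrt n$. Then $\sqrt N=o(n\delta)$ and $n\delta=o(\bar\sigma)$. So $\Pi(x-\delta)\le b\le\Pi(x+\delta)$ \whp, and by Lemma~\ref{lem:analytic}
\[
\E\big[h_{\Pi(x+\delta)}-h_{\Pi(x-\delta)}\big]=n\big(F(x+\delta)-F(x-\delta)\big)=O(n\delta).
\]
Therefore $h(Y_{j_1})=h_{\Pi(x)}+o_p(\bar\sigma)$. Now $h_{\Pi(x)}=\Pi(x)-\sum_vW_v$, where $W_v=P_v\mathbf 1\{P_v<t_v\}$ and the $P_v$ are independent $\Po(x)$ variables. As $\Pi(x)=nx+o_p(\bar\sigma)$, we obtain
\[
\xi_{j_1}=\sum_v(W_v-\E W_v)+o_p(\bar\sigma).
\]
We have $\Pr(P_v<t_v)\sim a/\sqrt{t\ln t}$ and $\Pr(P_v<t-t^{2/3})\le e^{-\Omega(t^{1/3})}$. Hence $n\operatorname{Var}W_v\sim nt^2a/\sqrt{t\ln t}=\bar\sigma^2$. Since $0\le W_v\le t=o(\bar\sigma)$, Lindeberg's theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Both events are increasing in $m$, and (ii) implies (i). So it suffices to show, for each fixed $z$, that (i) has probability at most $\Phi(z)+o(1)$ and (ii) has probability at least $\Phi(z)-o(1)$.

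On average $O(\ln n)$ tuples of $\hat H_m$ have a repeated vertex. Discarding such tuples gives a coupling in which $H_m\subseteq\hat H_{m+\lceil\ln^2n\rceil}$ \whp. Resampling them gives a coupling in which, \whp, $H_m\supseteq\hat H_m-X_0$ for a set $X_0$ of at most $\ln^2n$ vertices. So we may work with $\hat H_m$, provided that we allow $|X|\le2\ln^4n$ in (ii). Fix $\gamma>0$.

\emph{Upper bound.} A core with $i$ vertices has at least $ti/k$ hyperedges. Since $\lambda\le2t$, the probability that some set of $i$ vertices, $1\le i\le n/100$, contains this many hyperedges is at most
\[
\sum_{1\le i\le n/100}\Big(\frac{en}i\Big)^i\Big(\frac{2ei}n\Big)^{ti/k}\le\sum_{i\ge1}\big(e\cdot100^{1-t/(2k)}\big)^i=o(1).
\]
So \whp{} the core is empty or has at least $tn/(100k)\ge m/200$ hyperedges. Suppose that $\xi_{j_1}>(z+\gamma)\bar\sigma$ and that the bounds of Lemma~\ref{lem:modulus} hold. By (\ref{eq:g}), $L_j>0$ for all $j\le J$. Then round $J+1$ is completed, and fewer than $m/200$ hyperedges remain. By Lemma~\ref{lem:clt}, the core is therefore nonempty with probability at most $\Phi(z+\gamma)+o(1)$.

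\emph{Lower bound.} Let $\mathcal A$ be the event that round $j_1$ is completed, that $\xi_{j_1}<(z-\gamma)\bar\sigma$, and that all degrees are at most $\ln^2n$. By (\ref{eq:g}) and the last two lemmas, $\Pr(\mathcal A)\to\Phi(z-\gamma)$. The event $\mathcal A$ is determined by the state after round $j_1$, that is, by the quotas, the positions of the balls and the groups removed.

For a fixed set $X$, modify the process by declaring all vertices of $X$ light after round $j_1$. Given the state after that round, the live balls are still grouped uniformly. So the joint law of this state and $\hat H_m$ does not depend on $X$. The modified process ends with the core of $\hat H_m-X$. Its levels $Y_j$ still satisfy (\ref{eq:Y}), so Lemma~\ref{lem:modulus} applies to it, with $h$, $L_j$ and $\xi_j$ defined by the same formulas. On $\mathcal A$ and the event of that lemma, the number of live balls in light vertices after round $j_*$ would be at most
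\[
L_{j_*}+|X|\ln^2n\le-(\gamma-o(1))\bar\sigma<0 .
\]
So the process stops before completing this round, and the core is nonempty. Thus
\[
\Pr\big(\mathcal A\text{ and }\core_\vartheta(\hat H_m-X)=\emptyset\big)\le e^{-n^c}.
\]
There are $e^{O(\ln^5n)}$ sets $X$, so (ii) has probability at least $\Phi(z-\gamma)-o(1)$. Letting $\gamma\to0$ completes the proof.
\end{proof}

It remains to prove the lemma used for adaptive orderings. It says that, a little above the core threshold, every ordering exceeds width $t$ by a large total amount.

\begin{lem}\label{lem:excess}
Fix $\delta,K_0,K_1>0$. Suppose that $\lambda=km/n$ satisfies $\lambda\ge t+(1+\delta)\sqrt{t\ln t}$ and $\lambda=O(t)$. Then \whp{} the sizes $s_i$ of the back stars in every ordering of $H_m$ satisfy
\[
\sum_i(s_i-t)_+>K_1\big(n+|\{i:s_i>t-K_0\}|\ln t\big).
\]
\end{lem}
\begin{proof}
Write $\lambda=t+A\sqrt{t\ln t}$. By passing to subsequences, assume that $A\to\infty$ or that $A$ is bounded. Put $\beta=\gamma\sqrt{\ln t/t}$, where $\gamma\sim\delta/(2k)$ is chosen so that $\beta n$ is an integer.

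The number of hyperedges meeting a given set of $\beta n$ vertices dominates a binomial variable of mean $\beta n\lambda(1-k\beta/2)$. It falls below this mean by $\beta n(1+\gamma)\sqrt{\lambda\ln t}$ with probability at most $t^{-(1+\gamma)^2\beta n/2}$. There are at most $(e/\beta)^{\beta n}\le t^{\beta n/2}$ such sets, so \whp{} this happens for none. The hyperedges meeting the last $\beta n$ vertices of an ordering are exactly those in their back stars. Hence every ordering has
\[
\sum_i(s_i-t)_+\ge\gamma n\ln t\,\Big(A-\frac{k\gamma\lambda}{2t}-(1+\gamma)\sqrt{\lambda/t}\Big).
\]
If $A\to\infty$, this proves the lemma.

If $A$ is bounded, then $\lambda\sim t$ and the last factor is at least $\delta/3$. It then suffices to show that only $o(n)$ of the $s_i$ exceed $t-K_0$. Fix $\beta'\in(0,1)$. By Hoeffding's inequality and a union bound over $2^n$ sets, \whp{} every set of $\lceil\beta'n\rceil$ vertices meets at most $(1-(1-\beta')^k+o(1))tn/k$ hyperedges. This is less than $\beta'n(t-K_0)$, because $1-(1-\beta')^k<k\beta'$. Back stars are disjoint, so fewer than $\lceil\beta'n\rceil$ of them have size above $t-K_0$.
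\end{proof}

\section{Discussions}\label{sec:disc}

We have determined the second-order term of the backtrack-freeness threshold for all parameters, and the limit law when $\alpha>1/k$ or $n$ is regular.

The first consequence concerns greedy algorithms. In \cite{LLX08}, small width is a guarantee that a greedy algorithm succeeds however it chooses among consistent values. For regular $n$, Theorem~\ref{thm:main}(a) shows that \whp{} no other fixed ordering offers this guarantee. Backtrack-freeness is then decided by peeling the constraint hypergraph, without reading a table. Theorem~\ref{thm:adaptive} shows that even a computationally unbounded rule for choosing variables cannot extend the guarantee beyond (\ref{eq:second}). These results do not limit algorithms that also choose their values with care.

The second concerns the irregular sizes, which cannot be included in the hitting-time statement. For each large $s$, the quantity $\ln\mu_s$ crosses $0$ in steps of size $o(1)$ as $n$ grows, and $t=s$ at the crossing. So $\theta\to1-1/e$ along some sequence of sizes. For $\vartheta<\vartheta'$, evaluate $\Psi_{\vartheta'}$ at the minimizer for $\vartheta$. Lemma~\ref{lem:analytic} gives $m(\vartheta)-m(\vartheta')\ge(1-o(1))(\vartheta'-\vartheta)n/k$. Along this sequence the transition therefore lies at distance $\Omega(n)$ from both $\tau_t$ and $\tau_{t+1}$.

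Two questions remain open. One is the limit law for irregular $n$ when $\alpha\le1/k$; there our bound on the dependence between neighboring stars exceeds the width of the window. The other is the window for adaptive orderings, whose threshold we have located only to within $o(n\sqrt{t\ln t})$ constraints.

\end{document}
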